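# On the Exact Cost of Decomposability in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Peharz et al. [2015] showed that a complete and consistent sum-product network (SPN) over $n$ finite state variables can be made decomposable with $\mathcal O(n)$ times as many multiplications. They left open whether a constant factor suffices. We prove that the optimal factor is $\Theta(n/\log n)$. First, we give a polynomial-time transformation with overhead $\mathcal O(n/\log n)$, however many states the variables have. Second, we construct consistent SPNs for which every decomposable SPN with the same support needs $\Omega(n/\log n)$ times as many multiplications. These networks are very large, so as a third result we show a gap of $\Omega(n/\log^2 n)$ for networks of polynomial size over binary variables.

## 1 INTRODUCTION

Marginalization in a complete SPN takes linear time when its products are *consistent* [Poon and Domingos, 2011]. Most work uses the stricter condition of *decomposability*, which also supports the differential approach to inference [Darwiche, 2003]. Peharz et al. [2015] bounded the price of this restriction by a factor $\mathcal O(n)$ in the number of multiplications, where $n$ is the number of variables. In the notes on their revised version, they state that they cannot exclude a transformation with constant overhead. In this paper we determine the worst-case overhead up to a constant factor.

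Our first question is whether the factor $n$ can be lowered. It can: a factor $\mathcal O(n/\log n)$ always suffices, and no further additions are needed (Theorem 1). The constant does not depend on the numbers of states. The transformation shares products of indicators across the whole network, in about $\log\log n$ rounds that each roughly halve the remaining work.

Our second question is whether some other transformation could do better. It cannot: a factor $\Omega(n/\log n)$ is necessary, even if only the support of the distribution has to be preserved (Theorem 2). In particular, no linear transformation exists.

The networks in Theorem 2, and their state spaces, are at least doubly exponential in $n$. Our third result shows that most of the gap appears much earlier. There are consistent SPNs over $n$ binary variables with $\mathcal O(n^5)$ multiplications whose decomposable equivalents need $\Omega(n^6/\log^2 n)$ (Theorem 3).

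We adopt the notation of Peharz et al. [2015]. The set $\mathbf X$ consists of $n\ge2$ random variables (RVs), each with a finite set of states $\mathbf{val}(X)$. The indicator variable (IV) of state $x$ is $\lambda_{X=x}$. A *term* is a set of IVs with at most one IV per RV. For a term $\alpha$ and complete evidence $\mathbf x$, we write $\alpha(\mathbf x)\in\{0,1\}$ for the product of the IVs in $\alpha$. We identify $\mathbf x$ with the corresponding term of size $n$. Disjoint union is written $\sqcup$, and $\log$ has base 2.

Section 2 reviews earlier results and the techniques we borrow. Section 3 presents the transformation, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 RELATED WORK

Write $A_{\mathcal S}$ and $M_{\mathcal S}$ for the numbers of additions and multiplications of an SPN $\mathcal S$ with node set $V$. Theorem 3 of Peharz et al. [2015] turns a complete and consistent $\mathcal S$ into a complete and decomposable $\mathcal S'$ with the same distribution and
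$$|V'|\in\mathcal O(|V|^2),\qquad A_{\mathcal S'}=A_{\mathcal S},\qquad M_{\mathcal S'}\in\mathcal O(M_{\mathcal S}\,n).$$
Zhao et al. [2015] give a similar transformation with a quadratic size bound, and Martens and Medabalimi [2014] remark that the overhead is polynomial for binary RVs. The succinctness map of de Colnet and Mengel [2021] uses the transformation of Peharz et al. and compares classes only up to polynomials. We know of no earlier improvement of the factor $n$, and of no superconstant lower bound on it.

The problem is related to the comparison of OR circuits, which form arbitrary unions of sets, with SUM circuits, which form only disjoint unions [Jukna and Sergeev, 2013]. For $n\times n$ matrices, Find et al. [2016] prove a gap of $\Omega(\sqrt n/\log^2 n)$. This does not directly give a bound for SPNs, where completeness requires all children of a sum to cover the same RVs.

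In the other direction, the tabulation method of Lupanov [1956] computes any $m$ terms over RVs with $q$ states using $\mathcal O(m+mn\log q/\log m)$ disjoint unions. Together with Proposition 1 below, this already gives the factor $n/\log n$ for bounded $q$. It saves only a constant once $q\ge m^{\Omega(1)}$. Section 3.2 builds on Lupanov's idea of grouping elements with equal occurrence patterns, and removes the dependence on $q$.

Our lower bounds use several known tools:

- Lemma 3 adapts the use of Sidon-type sets for monotone arithmetic circuits [Gashkov, 1987, Gashkov and Sergeev, 2012].
- Lemma 4 is a version with signed weights of the Nechiporuk–Mehlhorn–Pippenger bound for matrices without large all-one submatrices (see Find et al. [2016, Theorem 5]). The original bound also holds for overlapping unions, so it cannot separate the two models.
- Section 4.2 uses the configuration model [Bollobás, 1980] and $\mathbb Z_2$-homology covers. Arzhantseva et al. [2012] and Ostrovskii [2012] used these covers to embed graphs of large girth into $\ell_1$.

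## 3 FROM CONSISTENT TO DECOMPOSABLE SPNS

We write $\mathbf{ch}(\mathsf N)$ for the children of a node $\mathsf N$, and $\mathbf{desc}(\mathsf N)$ for its descendants, including $\mathsf N$.

**Definition 1** (SPN)**.** *An SPN $\mathcal S$ over $\mathbf X$ is a rooted acyclic directed graph. Its leaves are IVs, and its other nodes are products $\mathsf P$ or sums $\mathsf S$ with nonnegative weights $w_{\mathsf S,\mathsf C}$. The scope $\mathbf{sc}(\mathsf N)$ is the set of RVs with an IV in $\mathbf{desc}(\mathsf N)$, and the root has scope $\mathbf X$. The distribution $P_{\mathcal S}(\mathbf x)$ is proportional to the value of the root at $\mathbf x$. The operation counts are*
$$A_{\mathcal S}=\sum_{\mathsf S}|\mathbf{ch}(\mathsf S)|,\qquad M_{\mathcal S}=A_{\mathcal S}+\sum_{\mathsf P}\big(|\mathbf{ch}(\mathsf P)|-1\big).$$

As in Peharz et al. [2015], no node is identically zero.

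**Definition 2** (Structural Conditions)**.** *An SPN is* complete *if the children of each sum have equal scopes. It is* decomposable *if the children of each product have disjoint scopes. It is* consistent *if, for distinct children $\mathsf C,\mathsf C'$ of any product, $\lambda_{X=x}\in\mathbf{desc}(\mathsf C)$ and $\lambda_{X=x'}\in\mathbf{desc}(\mathsf C')$ imply $x=x'$.*

We use one earlier result [Peharz et al., 2015, Theorem 2]: the weights of a complete and consistent SPN can be efficiently rescaled to add up to 1 at every sum, without changing the graph or the distribution.

**Theorem 1.** *Fix $0<\varepsilon<1$. From any complete and consistent SPN $\mathcal S$ over $n$ RVs one can compute, in polynomial time, a complete and decomposable SPN $\mathcal S'$ with $P_{\mathcal S'}\equiv P_{\mathcal S}$ and*
$$A_{\mathcal S'}\le A_{\mathcal S},\qquad M_{\mathcal S'}\in\mathcal O\Big(M_{\mathcal S}\,\frac{n}{\log n}\Big),\qquad |V'|\in\mathcal O\big(|V|+M_{\mathcal S}\,n^{\varepsilon}\big).$$
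*The constants depend only on $\varepsilon$.*

The node bound is $\mathcal O(|V|^2)$ whenever $M_{\mathcal S}\le|V|^{2-\varepsilon}$. On denser networks the transformation may use more nodes than that of Peharz et al.

### 3.1 Fixed Indicators

We first reduce the theorem to a question about sets.

**Definition 3** (Union Circuit)**.** *A* union circuit *is an acyclic directed graph whose inputs compute singletons and whose gates compute the union of two children. It is* disjoint *if all these unions are disjoint. A set is* admissible *for the circuit if it is contained in the set computed by some input or gate.*

**Proposition 1.** *Let $\mathcal S$ be complete and consistent, and let $m=M_{\mathcal S}+1$. One can construct a union circuit $U$ with at most $m$ gates, all computing terms, and a list $\mathcal F$ of at most $m$ admissible sets, with the following property. Any network of decomposable products computing the members of $\mathcal F$ extends to a complete and decomposable SPN for $P_{\mathcal S}$. The extension uses $\mathcal O(|V|+m)$ nodes, at most $A_{\mathcal S}$ additions and at most $2m$ multiplications.*

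*Proof.* Normalize the weights. Like Peharz et al., we remove IVs that have a forced state and attach them further up. Let $D(\mathsf N)$ consist of those IVs in $\mathbf{desc}(\mathsf N)$ that are the only IV of their RV in $\mathbf{desc}(\mathsf N)$. Let $\mathbf{fr}(\mathsf N)$ be the set of RVs in $\mathbf{sc}(\mathsf N)$ that do not occur in $D(\mathsf N)$.

By consistency, an RV shared by two children of a product has only one IV below that product. Together with completeness, this gives
$$D(\mathsf P)=\bigcup_{\mathsf C\in\mathbf{ch}(\mathsf P)}D(\mathsf C),\qquad \mathbf{fr}(\mathsf P)=\bigsqcup_{\mathsf C\in\mathbf{ch}(\mathsf P)}\mathbf{fr}(\mathsf C),\qquad D(\mathsf S)=\bigcap_{\mathsf C\in\mathbf{ch}(\mathsf S)}D(\mathsf C).\tag{1}$$
Put $\delta_{\mathsf S,\mathsf C}=D(\mathsf C)\setminus D(\mathsf S)$, and define
$$\hat\lambda=1,\qquad \hat{\mathsf P}=\prod_{\mathsf C\in\mathbf{ch}(\mathsf P)}\hat{\mathsf C},\qquad \hat{\mathsf S}=\sum_{\mathsf C\in\mathbf{ch}(\mathsf S)}w_{\mathsf S,\mathsf C}\;\delta_{\mathsf S,\mathsf C}\;\hat{\mathsf C}.\tag{2}$$
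On complete evidence the IVs are 0 or 1, so induction gives $\mathsf N(\mathbf x)=D(\mathsf N)(\mathbf x)\,\hat{\mathsf N}(\mathbf x)$. If $\mathbf{fr}(\mathsf N)=\emptyset$, then $\hat{\mathsf N}=1$ by normalization, and we omit this factor. Every other $\hat{\mathsf N}$ has scope $\mathbf{fr}(\mathsf N)$. By (1), the products in (2) are decomposable and the sums are complete.

For the root $\mathsf R$, the product $D(\mathsf R)\,\hat{\mathsf R}$ is thus the required SPN. Let $\mathcal F$ list the nonempty sets among $D(\mathsf R)$ and the $\delta_{\mathsf S,\mathsf C}$. Apart from computing $\mathcal F$, we have added at most one product and one multiplication per sum edge, and one at the root.

It remains to construct $U$. Set $a(\lambda)=\{\lambda\}$, set $a(\mathsf S)=a(\mathsf C)$ for one arbitrary child $\mathsf C$, and set $a(\mathsf P)=\bigcup_{\mathsf C\in\mathbf{ch}(\mathsf P)}a(\mathsf C)$. This takes at most $M_{\mathcal S}$ binary unions. By consistency and completeness, $a(\mathsf N)$ contains exactly one IV from $\mathbf{desc}(\mathsf N)$ for each RV in $\mathbf{sc}(\mathsf N)$. Hence it is a term containing $D(\mathsf N)$, and all members of $\mathcal F$ are admissible. □

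### 3.2 Overlapping vs. Disjoint Unions

Throughout this subsection, $U$ is a union circuit with at most $m$ gates whose sets have size at most $n$. The number of distinct elements is unrestricted. The *volume* of a list of sets is the sum of their sizes. Two lemmas show that the volume of a list of admissible sets can be nearly halved, at the cost of a longer list.

**Lemma 1.** *For each integer $b\ge1$ there is a* library *of at most $m/b$ sets computed by $U$ with the following property. Every admissible set can be partitioned into at most $b$ parts, each of which is a singleton or a subset of a library set.*

*Proof.* Initially all gates are uncovered. While some gate has at least $b$ uncovered gates among its descendants, add its set to the library and declare all its descendants covered. This happens at most $m/b$ times. The set of each covered gate lies in a library set.

Consider a gate that is uncovered at the end. It has $u\le b-1$ uncovered gates among its descendants, and all of them are reached through uncovered gates. Of the $2u$ edges to their children, at least $u-1$ end in uncovered gates. Its set is therefore the union of at most $u+1\le b$ sets of inputs and covered gates. To partition an admissible set, assign each element to one member of such a union. □

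**Lemma 2.** *Let $\nu,b\ge1$ be integers and put $\nu'=2\nu^2b^3$. For every list $\mathcal F$ of at most $\nu m$ admissible sets with volume $W$, there is a list $\mathcal F'$ of at most $\nu'm$ admissible sets with volume at most*
$$\frac W2+\frac{mn}{b},$$
*such that each member of $\mathcal F$ is a disjoint union of singletons and members of $\mathcal F'$. These unions have at most $3\nu'm$ operands in total.*

*Proof.* Partition the members of $\mathcal F$ by Lemma 1, obtaining at most $\nu bm$ parts. Set the singletons aside, and assign each other part to a library set containing it. For each library set, group its parts into batches of $K=\nu b^2$, with at most one smaller batch. There are at most $m/b+\nu bm/K=2m/b$ batches.

Fix a batch. For each element of its library set, pair up the parts of the batch that contain this element, leaving at most one unpaired. We form two kinds of new sets:

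- for each pair of parts, the elements for which these two parts were paired;
- for each part, the elements for which it was left unpaired.

Each part is the disjoint union of the new sets whose index involves it. Let $\mathcal F'$ list the nonempty new sets of all batches. They are subsets of library sets, so they are admissible.

A batch contributes at most $K(K+1)/2\le K^2$ sets, so $|\mathcal F'|\le 2mK^2/b=\nu'm$. An element lying in $d$ parts of a batch lies in $\lceil d/2\rceil\le(d+1)/2$ of its new sets. A batch involves at most $n$ elements, so the new volume is at most $W/2+(2m/b)(n/2)$. Finally, each new set is used at most twice, which gives at most $2\nu'm+\nu bm\le3\nu'm$ operands. □

**Algorithm 1** Decompose by repeated halving

1. Construct $U$ and $\mathcal F_0=\mathcal F$ by Proposition 1.
2. Let $h$ be the largest integer $h\ge0$ with $7\cdot2^h\le\varepsilon\log n$, or $h=0$ if there is none.
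3. For $i=0,\dots,h-1$, obtain $\mathcal F_{i+1}$ from $\mathcal F_i$ by Lemma 2 with $b=4^i$.
4. Compute each member of $\mathcal F_h$ as the product of its IVs.
5. For $i=h-1,\dots,0$, compute each member of $\mathcal F_i$ as a product of IVs and members of $\mathcal F_{i+1}$.
6. Extend the result to an SPN by Proposition 1.

*Proof of Theorem 1.* We analyze Algorithm 1. The factors of each product in steps 4 and 5 partition a term, so these products are decomposable. If $\varepsilon\log n<7$, then $n$ is bounded and the claims are immediate. Assume otherwise.

We have $|\mathcal F_i|\le\nu_im$, where $\nu_0=1$ and $\nu_{i+1}=2^{6i+1}\nu_i^2$. This recurrence has the solution
$$\log\nu_i=7\cdot2^i-6i-7 .$$
Hence $\sum_{i\le h}\nu_i\le2\nu_h\le2n^\varepsilon$. Steps 4 and 5 therefore create at most $2mn^\varepsilon$ nodes, and step 5 uses at most $6mn^\varepsilon$ multiplications.

The volumes $W_i$ satisfy $W_0\le mn$ and $2^{i+1}W_{i+1}\le2^iW_i+2^{1-i}mn$. Thus $2^hW_h\le5mn$. Since $2^h>(\varepsilon\log n)/14$, step 4 uses at most
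$$W_h\le\frac{70\,mn}{\varepsilon\log n}$$
multiplications. Proposition 1 now gives the stated bounds. All lists have polynomial length, and each step takes polynomial time. □

## 4 LOWER BOUNDS

The *support* of an SPN is the set of all $\mathbf x$ with $P_{\mathcal S}(\mathbf x)>0$. We prove the following two theorems.

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some complete and consistent SPN $\mathcal S$ over $n$ finite state RVs has the following property. Every complete and decomposable SPN $\mathcal S'$ with the same support satisfies*
$$M_{\mathcal S'}\ge c\,M_{\mathcal S}\,\frac n{\log n}.$$

**Theorem 3.** *For all sufficiently large $n$, there is a complete and consistent SPN $\mathcal S$ over $n$ binary RVs with $M_{\mathcal S}\in\mathcal O(n^5)$ such that every complete and decomposable SPN $\mathcal S'$ with the same support has $M_{\mathcal S'}\in\Omega(n^6/\log^2n)$.*

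### 4.1 Rectangle-Free Supports

Both proofs rest on two lemmas. The first eliminates the sum nodes, and the second bounds the size of disjoint union circuits.

**Definition 4** (Rectangle-Free)**.** *A set $\mathcal Z$ of terms with scope $\mathbf X$ is* rectangle-free *if there are no $\mathbf Y\subseteq\mathbf X$, terms $\alpha\ne\alpha'$ with scope $\mathbf Y$, and terms $\beta\ne\beta'$ with scope $\mathbf X\setminus\mathbf Y$, such that $\alpha\sqcup\beta$, $\alpha\sqcup\beta'$, $\alpha'\sqcup\beta$ and $\alpha'\sqcup\beta'$ all lie in $\mathcal Z$.*

**Lemma 3.** *If a complete and decomposable SPN $\mathcal S'$ has rectangle-free support $\mathcal Z$, then a disjoint union circuit with at most $M_{\mathcal S'}$ gates computes all members of $\mathcal Z$.*

*Proof.* Delete edges of weight zero and unreachable nodes. View the support of each node as a set of terms over its scope. The support of a sum is the union of the supports of its children. The support of a product consists of all disjoint unions of one term from each child.

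A *context* of $\mathsf N$ is a term $\beta$ with scope $\mathbf X\setminus\mathbf{sc}(\mathsf N)$ such that $\alpha\sqcup\beta\in\mathcal Z$ for all $\alpha$ in the support of $\mathsf N$. The root has the empty context. A context of a sum is a context of each of its children. A context of a product, joined with one support term from each child other than $\mathsf C$, is a context of $\mathsf C$. Thus every node has a context.

Call a node *simple* if its support is a single term. Children of simple nodes are simple. Since $\mathcal Z$ is rectangle-free, a non-simple node has exactly one context. It follows that a non-simple product has exactly one non-simple child, as a second one would give the first two contexts.

The circuit computes three kinds of sets:

1. Bottom-up, it computes the term of each simple node. This costs $|\mathbf{ch}(\mathsf P)|-1$ gates for each simple product $\mathsf P$.
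2. Top-down, it computes the context of each non-simple node. This costs at most $|\mathbf{ch}(\mathsf P)|-1$ gates for each non-simple product $\mathsf P$.
3. For each edge from a non-simple sum to a simple child, it joins the context of the sum with the term of the child.

Unions with the empty set need no gate. The total is at most $M_{\mathcal S'}$.

If the root is simple, its term is computed in item 1. Otherwise, let $z\in\mathcal Z$. Walk down from the root, keeping $z$ equal to the context of the current node joined with a term $\alpha$ in its support. At a product, move to the non-simple child. At a sum, move to a child whose support contains $\alpha$. The walk first meets a simple node along a sum edge, and item 3 computes $z$ there. □

**Lemma 4.** *Let $\mathcal Z$ be a family of sets and let $T>1$. Suppose each $z\in\mathcal Z$ assigns real weights of at most 1 to its elements. Write $\omega_z(\alpha)$ for the total weight of $\alpha\subseteq z$, and suppose $\omega_z(z)\ge W$. Call $\alpha$* heavy for $z$ *if $\alpha\subseteq z$ and $\omega_z(\alpha)\ge T$. If no set is heavy for more than $R$ members of $\mathcal Z$, then every disjoint union circuit computing all members of $\mathcal Z$ has at least*
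$$\frac{|\mathcal Z|}{R}\Big(\frac WT-1\Big)$$
*gates.*

*Proof.* By disjointness, the subcircuit computing $z$ is a binary tree. Starting at its root, repeatedly replace a gate that is heavy for $z$ by its two children. Inputs are never heavy. If this stops after $g$ replacements, then $z$ is partitioned into $g+1$ sets of weight less than $T$, so $g\ge W/T-1$. Summing over $z$ counts each gate at most $R$ times. □

### 4.2 Arbitrary Finite State Spaces

To match Theorem 1, we need to apply Lemma 4 with constant $T$ and with $R\in\mathcal O(\log n)$. We first construct the scopes of the SPN and then choose its states. Fix
$$T=60,\qquad r=\lceil T\log n\rceil+5,\qquad L=\lceil\log_{4/3}n\rceil .$$

We consider multigraphs whose nodes lie on levels $0,\dots,L$. Each edge joins a parent on some level $j$ to a child on level $j+1$. Parallel edges count as a cycle. Nodes on level 0 are called *outputs*.

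In each coordinate $i\in[n]$, some nodes are *active* and some outputs are *marked*. For $I\subseteq[n]$, let $H_I$ be the undirected subgraph induced by the nodes that are active in all coordinates of $I$, and write $H_i=H_{\{i\}}$. An output is *$I$-marked* if it is marked in all coordinates of $I$.

**Proposition 2.** *For all sufficiently large $n$, there are a number $N$ and a finite multigraph $G$ of this kind with the following properties.*

1. *$G$ has at most $4N$ nodes, at least $N/2$ outputs, and at most $N/n$ nodes on level $L$. Each node on a level $j<L$ has three edges to children.*
2. *In every coordinate, all outputs are active, and a node on a level $j<L$ is active if and only if one of its children is.*
3. *Each output is marked in at least $2n/5$ coordinates.*
4. *For every $I$ with $|I|=T$, the graph $H_I$ is a forest, and each of its components contains at most $r$ $I$-marked outputs.*

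We obtain $G$ from a random process, which we first describe for one coordinate. Each node has a *label*, which is either $*$ (inactive) or a counter $t\in\{0,\dots,L+1\}$ (active). An output is marked if its counter is 0. A node passes labels to its three children as follows:

- With label $*$, it passes $*$ to all three.
- With counter $0$, it passes $0$ to one uniformly chosen child and $*$ to the others.
- With counter $t\ge1$, it passes $t-1$ to two uniformly chosen children and $*$ to the third.

The label of an output has distribution $\pi_0$, where $\pi_0(0)=\frac12$, $\pi_0(t)=\frac18(\frac34)^{t-1}$ for $1\le t\le L$, and the remaining mass is on $L+1$. Let $\pi_{j+1}$ be the distribution of the label passed to a given child by a parent with distribution $\pi_j$. Then
$$\pi_{j+1}(0)=\tfrac13\pi_j(0)+\tfrac23\pi_j(1),\qquad \pi_{j+1}(t)=\tfrac23\pi_j(t+1)\quad(t\ge1),$$
and induction gives
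$$\pi_j(t)=2^{-j}\pi_0(t)\qquad\text{whenever } j+t\le L.\tag{3}$$
A *family* is a node together with its three children. The *family law* on level $j<L$ draws the label of the parent from $\pi_j$ and applies the rules above.

Let $\mathbb T$ be the infinite tree in which each node on a level $j<L$ has three children and each node on a level $j>0$ has four parents. Fix an output $o$ and draw its label from $\pi_0$. Whenever a node has received its label, complete each unfinished family containing it, independently, from the family law conditioned on that label.

Suppose the labels of a connected subtree containing $o$ have been revealed, and all are active. Let $v$ be a node of this subtree with counter $t$, and let $u$ be an unrevealed neighbor of $v$. Conditionally on the revealed labels, the following hold.

- **Down.** If $u$ is a child of $v$, it is active with probability at most $2/3$, and its counter is then at least $t-1$. Knowing that other children of $v$ are active only lowers this probability.
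- **Up.** If $u$ is a parent of $v$ and $t\ge1$, then $u$ has counter $t+1$. If $t=0$, then by (3) and Bayes' rule, $u$ has counter 0 with probability $2/3$ and counter 1 with probability $1/3$.

An upward step always reaches an active node, but it tends to raise the counter. Only downward steps, which can fail, bring the counter back to 0. The next lemma quantifies this.

**Lemma 5.** *Let $B$ be a subtree of $\mathbb T$ that contains $o$ and has $k$ edges. The probability that all nodes of $B$ are active and all its leaves other than $o$ have counter 0 is at most $(11/12)^k$.*

*Proof.* Direct the edges of $B$ away from $o$, and reveal its nodes one at a time along these edges. To the edge $v\to u$ assign the factor $(4/3)^{t(v)-t(u)}$ if all nodes revealed so far, including $u$, are active. Otherwise assign the factor 0.

The conditional expectation of this factor is at most $\frac23\cdot\frac43=\frac89$ for a step to a child. For a step to a parent it is at most $\frac34$ if $t(v)\ge1$, and at most $\frac23+\frac13\cdot\frac34=\frac{11}{12}$ if $t(v)=0$. The product of the factors therefore has expectation at most $(11/12)^k$.

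On the event in the lemma, the product equals $4/3$ raised to the power
$$\sum_{v\in B}t(v)\big(\mathrm{outdeg}(v)-\mathrm{indeg}(v)\big).$$
Only leaves other than $o$ have a negative coefficient, and their counters are 0. So the product is at least 1 on this event, and Markov's inequality applies. □

*Proof of Proposition 2.* Call an output $o$ *good* if it is marked in at least $2n/5$ coordinates and, for every $I$ with $|I|=T$, its component in $H_I$ is a tree with at most $r$ $I$-marked outputs.

*The infinite tree.* Run $n$ independent copies of the process on $\mathbb T$, and fix $I$ with $|I|=T$. All degrees are at most 7. Encoding a subtree by a depth-first walk shows that at most $49^k$ subtrees with $k$ edges contain $o$.

Suppose the component of $o$ in $H_I$ contains $r$ other $I$-marked outputs. The subtree spanned by them and $o$ has at least $r$ edges, and it satisfies the event of Lemma 5 in all $T$ coordinates. Since $49\,(11/12)^{60}<1/2$, this has probability at most
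$$\sum_{k\ge r}49^k(11/12)^{Tk}\le2^{1-r}.$$
A path of length $r$ from $o$ makes at least $r/2$ steps to children. Hence the component reaches distance $r$ from $o$ with probability at most $7^r(2/3)^{Tr/2}\le2^{-r}$. Finally, by Chebyshev's inequality, $o$ is marked in fewer than $2n/5$ coordinates with probability at most $25/n$.

For large $n$ we have $3n^T2^{-r}+25/n<1/4$. So with probability at least $3/4$, the output $o$ is good and none of its components reaches distance $r$. This event depends only on the labels within distance $r$ of $o$.

*A finite graph.* Place $N_j=(3/4)^jN$ nodes on level $j$. Give each node on a level $j<L$ a *record*, consisting of its own $n$ labels and the $n$ labels it passes to each of three child slots. Let the records occur in exactly the proportions given by $n$ independent copies of the family law. On level $L$, a record is just a label vector, and the proportions are $\pi_L^{\otimes n}$. All probabilities are rational, so this is possible for arbitrarily large $N$.

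Give each node on a level $j>0$ four parent slots carrying its own label vector. A label vector $\sigma$ occurs on $3N_j\pi_{j+1}^{\otimes n}(\sigma)$ child slots of level $j$, and on $4N_{j+1}\pi_{j+1}^{\otimes n}(\sigma)$ parent slots of level $j+1$. These numbers are equal. For each $j$ and $\sigma$, join the two sets of slots by an independent uniformly random matching.

Keep $n$ fixed and let $N\to\infty$. Explore the graph to distance $r$ from a uniformly random output, exposing one edge at a time. The number of steps is bounded independently of $N$. Each step selects a uniformly random unmatched slot with the required label vector, and there are $\Theta(N)$ such slots. Up to an error $\mathcal O(1/N)$ in total variation, the step therefore reaches a new node whose record has the same conditional law as on $\mathbb T$. So the expected fraction of good outputs is at least $3/4-o(1)$.

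Fix an outcome with at least $N/2$ good outputs, and let $G$ consist of these outputs and their descendants. Property 1 follows from $\sum_jN_j\le4N$ and $N_L\le N/n$. Property 2 follows from the labeling rules, and property 3 from goodness. Every node of $G$ has a good output as an ancestor, and ancestors of active nodes are active. So each component of $H_I$ in $G$ lies inside the original component of a good output, which gives property 4. □

We now choose states so that overlapping factors agree, while distinct points of the support rarely agree on $T$ marked coordinates.

*Proof of Theorem 2.* It suffices to construct an SPN over $n+1$ RVs. Take $G=(V_G,E_G)$ from Proposition 2. Identify nodes and edges with the unit vectors of $\mathbb F_2^{V_G}$ and $\mathbb F_2^{E_G}$. Let $\partial$ be the linear map sending an edge to the sum of its endpoints. For $v\in V_G$, $s\in\mathbb F_2^{E_G}$ and $i\in[n]$, define
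$$\xi_i(v,s)=\big(\,s|_{E_G\setminus E(H_i)},\ \ \partial s+v\,\big).\tag{4}$$
Let $\mathbf{val}(X_i)$ be the range of $\xi_i$. If $e$ joins $v$ to a child $u$ that is active in coordinate $i$, then $e\in E(H_i)$, and so
$$\xi_i(u,s+e)=\xi_i(v,s).\tag{5}$$

*The consistent SPN.* For each $s$ and each $v$ that is active in some coordinate, create a product $\mathsf P_{v,s}$. If $v$ is on level $L$, its children are the IVs $\lambda_{X_i=\xi_i(v,s)}$ for the coordinates $i$ in which $v$ is active. Otherwise, its children are the products $\mathsf P_{u,s+e}$, for the edges $e$ from $v$ to children $u$ that are active in some coordinate.

By (5), property 2 and induction, the IVs below $\mathsf P_{v,s}$ are exactly the $\lambda_{X_i=\xi_i(v,s)}$ with $v$ active in coordinate $i$. All these products are therefore consistent.

Introduce one more RV $Y$, whose states are the pairs $(o,s)$ with $o$ an output. The root of $\mathcal S$ is the uniform sum of the products $\lambda_{Y=(o,s)}\,\mathsf P_{o,s}$. It is complete, since outputs are active in all coordinates. Its support $\mathcal Z$ consists of the terms
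$$z_{o,s}=\{\lambda_{Y=(o,s)}\}\cup\{\lambda_{X_i=\xi_i(o,s)}:i\in[n]\}.$$
The state of $Y$ determines the whole term, so $\mathcal Z$ is rectangle-free. By property 1, $|\mathcal Z|\ge2^{|E_G|}N/2$ and
$$M_{\mathcal S}\le2^{|E_G|}\big(2\cdot4N+n\cdot N/n\big)+2|\mathcal Z|\le20\,|\mathcal Z|.\tag{6}$$

*Few common marked sets.* Call the IV of $X_i$ *marked in $z_{o,s}$* if $o$ is marked in coordinate $i$. We claim that any $T$ IVs occur together as marked IVs in at most $r$ members of $\mathcal Z$.

Suppose they do so in $z_{o,s}$ and in $z_{o',s'}$, and let $I$ be their set of coordinates. By (4), the edge set $s+s'$ lies in $\bigcap_{i\in I}E(H_i)=E(H_I)$, and $\partial(s+s')=o+o'$. Since $H_I$ is a forest, $o'$ lies in the component of $o$, and $s+s'$ is the unique path between them (empty if $o=o'$). For fixed $(o,s)$, the output $o'$ thus determines $s'$. By property 4 there are at most $r$ choices of $o'$, which proves the claim.

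*The weights.* In each $z\in\mathcal Z$, give the marked IVs weight 1 and the others weight $-1/4$. By property 3, at least a third of the $n+1$ IVs are marked, so $\omega_z(z)\ge n/6$.

If $\alpha$ is heavy for $z$, the number $a$ of its IVs that are marked in $z$ satisfies $a\ge T$ and $a\ge|\alpha|/5$. The fraction of the $T$-subsets of $\alpha$ that are entirely marked in $z$ is then
$$\binom aT\Big/\binom{|\alpha|}T\ \ge\ \Big(\frac a{\mathrm e\,|\alpha|}\Big)^T\ \ge\ 14^{-T}.$$
By the claim and double counting, $\alpha$ is heavy for at most $14^Tr$ members of $\mathcal Z$. Lemmas 3 and 4, together with (6), give
$$M_{\mathcal S'}\ \ge\ \frac{M_{\mathcal S}}{20\cdot14^T\,r}\Big(\frac n{6T}-1\Big).$$
Since $T$ is constant and $r\in\mathcal O(\log n)$, the theorem follows. □

### 4.3 Binary RVs

The binary construction uses a standard example of overlapping certificates: the majority of three bits is certified by any pair that agrees.

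*Proof of Theorem 3.* Draw $n^2$ independent uniform strings $y^1,\dots,y^{n^2}\in\{0,1\}^n$. A *triple* is a 3-subset of $[n^2]$. For a triple $\tau$, let $z_\tau$ be the coordinatewise majority of its three strings. Independently of the strings, form a set $\mathcal T$ by including each triple independently with probability $1/n$.

In $z_\tau$, give coordinate $i$ weight $-2$ if the three bits are equal, and weight 1 otherwise. Put $\ell=\lceil100\log n\rceil$, and define heaviness with threshold $\ell$. Each of the following four statements holds with probability $1-o(1)$.

*(a) We have $|\mathcal T|\in\Theta(n^5)$, and any $3\ell$ indices contain fewer than $9\ell$ triples of $\mathcal T$.* The first part follows from Chebyshev's inequality. With $p=3\ell$, the second part fails with probability at most $n^{2p}(p^3)^{3p}n^{-3p}=(p^9/n)^p$.

*(b) Every $z_\tau$ has total weight at least $n/8$.* The $n$ weights are independent and bounded, with mean $1/4$. Apply Hoeffding's inequality and a union bound over the at most $n^6$ triples.

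*(c) The $z_\tau$ are distinct and form a rectangle-free set.* The majority of bits $a,b,c$ is $ab+ac+bc-2abc$. If the multisets $\{\tau_1,\tau_2\}$ and $\{\tau_3,\tau_4\}$ differ, the cubic monomials show that each coordinate of the integer vector $z_{\tau_1}+z_{\tau_2}-z_{\tau_3}-z_{\tau_4}$ is a nonzero multilinear polynomial in at most 12 bits. So the probability that any such vector vanishes is at most $n^{24}(1-2^{-12})^n$. A repeated string or a rectangle would make one of them vanish.

*(d) No term is heavy for all of $z_{\tau_1},\dots,z_{\tau_\ell}$ if each $\tau_j$ contains an index that is absent from $\tau_1,\dots,\tau_{j-1}$.* Fix a term $\alpha$, a triple $\tau$ and an index $c\in\tau$. Condition on all strings except $y^c$. For each coordinate of $\alpha$, consider the factor that equals $(5/4)^{\text{weight}}$ if $z_\tau$ agrees with $\alpha$ there, and 0 otherwise. These factors are conditionally independent.

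If the two known bits are equal, the expectation of the factor is at most $\frac12(\frac54+\frac{16}{25})<0.95$. If they differ, it is $\frac12\cdot\frac54<0.95$. When $\alpha$ is heavy for $z_\tau$, the product of the factors is at least 1. So this event has conditional probability at most $0.95^{|\alpha|}$.

Apply this bound to $\tau_\ell,\dots,\tau_1$ in turn, each time with an index absent from the earlier triples. Heavy terms have size at least $\ell$, so (d) fails with probability at most
$$\sum_{k\ge\ell}(2n)^k\,n^{6\ell}\,0.95^{k\ell}\ \le\ \sum_{k\ge\ell}\big(2n^7\,0.95^\ell\big)^k=o(1),$$
where we used $0.95^\ell\le n^{-7.3}$.

Fix an outcome satisfying (a)–(d). For each pair $\{a,b\}$ contained in a triple of $\mathcal T$, form the product of the IVs $\lambda_{X_i=y^a_i}$ over all $i$ with $y^a_i=y^b_i$, omitting empty products. For each $\tau\in\mathcal T$, multiply the products of its three pairs. In every coordinate some pair agrees, and every agreeing pair carries the majority value. This product is therefore consistent, and its IVs form $z_\tau$. The uniform sum over $\tau\in\mathcal T$ is a complete and consistent SPN $\mathcal S$ with $M_{\mathcal S}\le n^5+3|\mathcal T|\in\mathcal O(n^5)$.

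Given a term $\alpha$, consider the triples $\tau\in\mathcal T$ for which it is heavy. Among them, choose a maximal sequence in which each triple has a new index. By (d) this sequence involves at most $3\ell$ indices, and by maximality these indices contain all the triples considered. By (a), $\alpha$ is heavy for fewer than $9\ell$ members of the support. Using (b), (c) and Lemmas 3 and 4, we obtain
$$M_{\mathcal S'}\ \ge\ \frac{|\mathcal T|}{9\ell}\Big(\frac n{8\ell}-1\Big)\ \in\ \Omega\Big(\frac{n^6}{\log^2n}\Big).\qquad\square$$

## 5 CONCLUSION

For complete SPNs over $n$ finite state RVs, replacing consistency by decomposability multiplies the number of multiplications by $\Theta(n/\log n)$ in the worst case. The upper bound is attained by a polynomial-time algorithm that needs no extra additions, and the lower bound holds even when only the support must be preserved. If the RVs are required to be binary, or the network to have polynomial size, our results place the factor between $\Omega(n/\log^2n)$ and $\mathcal O(n/\log n)$. The remaining logarithmic gap in these restricted settings is open.
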